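\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sym}{sym}

\title{A Sharp Robustness-Margin Threshold for\\ Direct Adaptation of Optimal Feedback Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lopez and Slotine make a family of optimal policies adaptive by adjusting a learning rate online, and state that the closed loop always converges.
We show that it need not, and find the sharp worst-case condition for their direct law.
Suppose the problem is smooth and each optimal policy tolerates parameter errors of size $1/C(v)$ at cost-to-go $v$, where $C\ge1$ is continuous and nondecreasing.
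With the Euclidean potential and an unconstrained learning rate, the direct law converges on all such problems if and only if $\int^\infty dv/(vC(v)^2)=\infty$.
The margin may thus shrink like $(\log v)^{-1/2}$, and the exponent cannot be improved.
For constant $C$ and a large initial parameter error $R$, the worst-case cost is exponential in $C^2R^2$.
The lower bounds use two states, two parameters, and exact optimal value functions.
For the composite law on linear-quadratic problems, a second integral test decides which monotone normalizations of the predictor guarantee convergence.
\end{abstract}

\section{Introduction}

Optimal policies are computed for a model and then run on a system whose parameters differ from it.
There are two familiar remedies.
The stage cost can be shaped so that each policy tolerates some model error, or the policy can be re-selected as the parameters are learned.
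\citet{lopez2022} develop the second remedy.
They store one optimal policy per parameter value and offset the transients of learning by adjusting the learning rate, a mechanism taken from \citet{lopez2021}.
They state convergence theorems, free of growth conditions, for a direct law and for a composite law in the sense of \citet{slotine1989}.
They leave the regret of these laws and the role of reward shaping to future work.
We show that reward shaping governs both the convergence and the regret of the direct law.

The closest earlier results are sufficient conditions and individual counterexamples for other schemes.
\citet{praly1991} and \citet{pomet1992} obtain adaptive regulation under growth conditions on a parameter-dependent Lyapunov function, and our upper bounds are in that tradition.
\citet{karafyllis2018} avoid growth conditions by using event-triggered least squares.
In model reference adaptive control, \citet{feuer1978} and \citet{barabanov2005} exhibit instabilities associated with unnormalized updates.
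Our linear example belongs to this line of work.
It combines the slow convergence of high-gain gradient estimators \citep{sondhi1976} with the unstable system of \citet{markus1960}, whose frozen matrices are all stable.
We know of no earlier sharp threshold or matching cost bounds for the laws studied here.

\paragraph{Contributions.}
We bound the cost of the direct law in terms of the robustness margin of the stored policies (Theorem~\ref{thm:upper}).
Our main result is that this bound is attained, up to a constant inside an integral test, for every margin profile (Theorem~\ref{thm:lower}).
This gives a necessary and sufficient condition for worst-case convergence, and the order of the logarithm of the worst-case regret.
For the composite law on linear-quadratic problems, we find the exact speed limit for the predictor among monotone schedules (Theorem~\ref{thm:comp}).
In particular, Theorems~1 and~2 of \citet{lopez2022} both need additional hypotheses.

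\paragraph{Scope.}
All problems are deterministic, time-invariant, and smooth.
The upper bounds allow Bregman potentials and need a learning rate that is free to take any positive value.
The lower bounds use the Euclidean potential.
They concern these two laws and are not impossibility results for adaptive control.
The nonlinear example is built for given gains and one initial condition.

\paragraph{Notation.}
Euclidean and operator norms are $|\cdot|$ and $\|\cdot\|$.
The true parameter is $\theta$, its estimate is $\hat\theta$, and $\tilde\theta=\hat\theta-\theta$.
The state of zero cost is the origin.
Smooth means $C^\infty$, and $\sym M=(M+M^\top)/2$.

\section{Adaptive Optimal Control Review}

Consider the problem of minimizing
\begin{equation}\label{eq:ocp}
J=\int_0^\infty \ell(x,u)\,dt,\qquad \dot x=f(x,u)-\Delta(x)^\top\theta,
\end{equation}
with $x\in\mathbb R^n$, $u\in\Pi\subseteq\mathbb R^m$, and $\theta$ in an open convex set $\Theta\subseteq\mathbb R^p$.
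Neither $\ell$ nor $\Pi$ depends on $\theta$.

\begin{assumption}\label{as:problem}
The data $f,\Delta,\ell$, the optimal value function $V_\theta(x)$, and the optimal policy $\pi_\theta(x)$ are smooth in all arguments.
The cost is nonnegative, and positive for $x\ne0$.
Each $V_\theta$ is positive definite and radially unbounded, uniformly on compact subsets of $\Theta$.
The Hamilton-Jacobi-Bellman equation
\begin{equation}\label{eq:hjb}
\min_{u\in\Pi}\big\{\ell(x,u)+\nabla_xV_\theta(x)^\top\big(f(x,u)-\Delta(x)^\top\theta\big)\big\}=0
\end{equation}
holds with minimizer $\pi_\theta(x)$. We write $\ell_\theta(x)=\ell(x,\pi_\theta(x))$.
\end{assumption}

\begin{assumption}\label{as:psi}
The potential $\psi:\Theta\to\mathbb R$ is smooth with $\nabla^2\psi\succ0$.
Its Bregman divergence $\mathrm d_\psi(\theta\|\vartheta)=\psi(\theta)-\psi(\vartheta)-(\theta-\vartheta)^\top\nabla\psi(\vartheta)$ has compact sublevel sets in $\vartheta\in\Theta$.
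\end{assumption}

Both assumptions stand throughout.
The second covers the logarithmic barrier on a box and the Euclidean potential $\frac12|\theta|^2$ on $\mathbb R^p$.
The controller of \citet{lopez2022} applies $u=\pi_{\hat\theta}(x)$ and updates
\begin{subequations}\label{eq:law}
\begin{align}
\dot{\hat\theta}&=-[\nabla^2\psi(\hat\theta)]^{-1}\Delta(x)\big(k\,\nabla_xV_{\hat\theta}(x)+\alpha\,\varepsilon\big),\label{eq:theta}\\
\dot k&=-k\,\frac{\nabla_\theta V_{\hat\theta}(x)^\top\dot{\hat\theta}}{V_{\hat\theta}(x)+\eta},\qquad k(0)=k_0>0.\label{eq:k}
\end{align}
\end{subequations}
Here $\eta>0$, and $\varepsilon=\Delta(x)^\top\tilde\theta$ is the measured error in the predicted state velocity.
The \emph{direct} law has $\alpha=0$ and the \emph{composite} law has $\alpha>0$.
Along a solution, $V$ abbreviates $V_{\hat\theta}(x)$ and $J$ is the cost over the maximal interval of existence.

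\begin{remark}\label{rem:rho}
The original law sets $k=\gamma\upsilon(\rho)$, with $\upsilon$ positive and increasing, and updates $\rho$.
The chain rule turns that update into \eqref{eq:k} for every $\upsilon$.
For $\upsilon=e^\rho$ the two forms are equivalent.
In general they agree until $k/\gamma$ leaves the range of $\upsilon$, at which time $\rho$ escapes to infinity.
A positive lower bound on $\upsilon$ therefore does not keep $k$ from falling.
\end{remark}

\section{Theory}
\subsection{Preliminaries}

We start from the energy identity of \citet{lopez2022}.

\begin{proposition}\label{prop:energy}
Along \eqref{eq:law}, the function $E=k(V+\eta)+\mathrm d_\psi(\theta\|\hat\theta)$ satisfies $\dot E=-k\ell_{\hat\theta}-\alpha|\varepsilon|^2$.
\end{proposition}
\begin{proof}
By \eqref{eq:hjb},
\begin{equation}\label{eq:Vdot}
\dot V=-\ell_{\hat\theta}+\nabla_xV^\top\varepsilon+\nabla_\theta V^\top\dot{\hat\theta}.
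\end{equation}
By \eqref{eq:k}, the derivative of $k(V+\eta)$ is therefore $k(-\ell_{\hat\theta}+\nabla_xV^\top\varepsilon)$.
The derivative of $\mathrm d_\psi$ is $\tilde\theta^\top\nabla^2\psi\,\dot{\hat\theta}=-k\nabla_xV^\top\varepsilon-\alpha|\varepsilon|^2$.
\end{proof}

Put $E_0=E(0)$. Then $k(V+\eta)\le E_0$, and the estimate stays in the compact set
\[
K=\{\vartheta\in\Theta:\mathrm d_\psi(\theta\|\vartheta)\le E_0\}.
\]
The original convergence proofs go on to treat $k$ as uniformly positive for all time.
This is the step that can fail, since the identity allows $k\to0$ and $V\to\infty$ together.
The following quantity decides whether this can happen.

\begin{definition}[Margin]
A \emph{profile} is a continuous nondecreasing function $C:[0,\infty)\to[1,\infty)$.
A problem has \emph{margin $1/C$} at $\vartheta$ if
\begin{equation}\label{eq:margin}
|\Delta(x)\nabla_xV_\vartheta(x)|\le C(V_\vartheta(x))\,\ell_\vartheta(x)\qquad\text{for all }x.
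\end{equation}
For $0<v\le\infty$ we set
\[
\Lambda(v)=\int_1^v\frac{d\xi}{\xi\,C(\xi)^2}.
\]
\end{definition}

Inequality \eqref{eq:margin} is a level-dependent form of the reward shaping condition in the appendix of \citet{lopez2022}.
It says that the frozen policy $\pi_\vartheta$ decreases $V_\vartheta$ at level $v$ whenever $|\theta-\vartheta|<1/C(v)$.
We do not assume that the actual error is this small.
Because the policies are optimal for a common cost, the margin also controls how $V$ depends on the parameter.
The proof is the classical envelope argument.

\begin{proposition}\label{prop:sens}
If the problem has margin $1/C$ at $\vartheta$, then $|\nabla_\theta V_\vartheta(x)|\le V_\vartheta(x)\,C(V_\vartheta(x))$.
\end{proposition}
\begin{proof}
Fix $x$ and $u=\pi_\vartheta(x)$.
The expression in braces in \eqref{eq:hjb} is nonnegative for all $\theta$ and vanishes at $\theta=\vartheta$, so its $\theta$-gradient vanishes there.
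This says that $\frac{d}{dt}\nabla_\theta V_\vartheta=\Delta\nabla_xV_\vartheta$ along the optimal trajectory of the model $\vartheta$.
That trajectory tends to the origin, where $\nabla_\theta V_\vartheta=0$.
Since $\dot V_\vartheta=-\ell_\vartheta$ along it,
\[
|\nabla_\theta V_\vartheta(x)|\le\int_0^\infty C(V_\vartheta)\,\ell_\vartheta\,dt=\int_0^{V_\vartheta(x)}C(v)\,dv\le V_\vartheta(x)\,C(V_\vartheta(x)).\qedhere
\]
\end{proof}

\subsection{Direct Learning}

The first theorem gives a guarantee for the direct law.

\begin{theorem}\label{thm:upper}
Let $\alpha=0$, let the problem have margin $1/C$ on $K$, and put $\mu=\max_K\|[\nabla^2\psi]^{-1}\|$.
Suppose a finite $v^*$ solves
\begin{equation}\label{eq:vstar}
\Lambda(v^*)=\Lambda(E_0/k_0)+\mu E_0,
\end{equation}
as is always the case when $\Lambda(\infty)=\infty$.
Then the solution exists for all time, $V\le v^*$, $J\le v^*$, and $x(t)\to0$.
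\end{theorem}
\begin{proof}
Let $v=E_0/k$, so that $V+\eta\le v$.
By \eqref{eq:law}, \eqref{eq:margin}, and Proposition~\ref{prop:sens},
\[
\frac{\dot v}{v}=\frac{\nabla_\theta V^\top\dot{\hat\theta}}{V+\eta}\le\mu\,C(V)^2k\ell_{\hat\theta}\le-\mu\,C(v)^2\dot E.
\]
Hence $\Lambda(v)+\mu E$ is nonincreasing, and $v\le v^*$.
It follows that $V\le v^*$ and $E_0/v^*\le k\le E_0/\eta$.
The solution stays in a compact set and is global.
Since $\int k\ell_{\hat\theta}\,dt\le E_0$, we get $J\le v^*$.
Barbalat's lemma gives $\ell_{\hat\theta}(x)\to0$, and so $x\to0$.
\end{proof}

Linear-quadratic problems have a constant margin on compact parameter sets, so the direct law converges on all of them.
For a nonlinear illustration, take $\dot x=f_0(x)+B(x)(u-Y(x)^\top\theta)$ with $\ell=\ell_0(x)+|u|^2$ and $\Pi=\mathbb R^m$.
Then $|\Delta\nabla_xV_\vartheta|\le2\|Y\||\pi_\vartheta|\le\|Y\|\ell_0^{-1/2}\ell_\vartheta$.
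It suffices to shape the cost so that $\|Y\|^2$ is at most a constant times $\ell_0\log(e+V_\vartheta)$ on $K$.

The bound pays for $C$ twice, once in the speed of the estimate and once in the sensitivity of $V$.
Our main result shows that both factors are needed.

\begin{theorem}\label{thm:lower}
Let $\alpha=0$ and $\psi=\frac12|\theta|^2$, and fix $k_0,\eta>0$.
There are $\lambda,R_0>0$ with the following property.
For every profile $C$ and every $R\ge R_0$, there are a problem with $n=p=2$, $\Pi=\mathbb R$, $\Theta=\mathbb R^2$, a true parameter, and an initial condition with $|\tilde\theta(0)|=R$ such that:
\begin{enumerate}
\item[(i)] Assumption~\ref{as:problem} holds and the margin is $1/C$ on $K$. The values $V_{\hat\theta(0)}(x(0))$ and $V_\theta(x(0))$ do not depend on $R$ or $C$.
\item[(ii)] If $\Lambda(\infty)>\lambda R^2$, then $\Lambda(J)>\lambda R^2$.
\item[(iii)] If $\Lambda(\infty)\le\lambda R^2$, then the solution is global, $|x(t)|\to\infty$, $k(t)\to0$, and $J=\infty$.
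\end{enumerate}
\end{theorem}

In the example, the state circles the origin, and the error in $\hat\theta_1$ makes it grow slightly on each turn.
This growth would normally speed up learning.
We prevent that by placing small cells along the path.
A cell moves $\hat\theta_2$ around a loop and leaves the state and the policy unaffected, but it returns the learning rate lower than it found it.

\begin{proof}
All constants below depend only on $k_0$, $\eta$, and some fixed cutoff functions.

\medskip\noindent\emph{Step 1: the base problem.}
For $x\in\mathbb R^2\setminus\{0\}$, let $\phi\in\mathbb R/3\mathbb Z$ be the polar angle, scaled so that a turn has length $3$.
Define
\[
r=\log|x|-e^{2/|x|}\in\mathbb R,\qquad \nu=e^{1/|x|}u.
\]
Fix a smooth $\chi(\phi)\ge0$ supported in $(2,3)$ with $\int\chi=1$.
For a number $\epsilon\in(0,1]$ chosen later, write $a=\epsilon\theta_1$ and take
\begin{equation}\label{eq:base}
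\dot\phi=1,\qquad \dot r=\chi(\phi)(a+\nu),\qquad \ell=e^r(1+\nu^2/2).
\end{equation}
Equation \eqref{eq:hjb} is solved by $V_\theta=e^rP(\phi,a)$ and $\nu=-\chi P$, where
\begin{equation}\label{eq:ric}
\partial_\phi P+a\chi P-\tfrac12\chi^2P^2+1=0.
\end{equation}
By Lemma~\ref{lem:ric} in the Appendix, \eqref{eq:ric} has a positive periodic solution that is smooth and nondecreasing in $a$.
On $[0,2]$ it equals $P(0,a)-\phi$, so $P(0,a)>2$ and $P(1,a)>1$.
The Appendix also checks that all data extend smoothly to $x=0$.
The base problem satisfies
\begin{equation}\label{eq:basemargin}
\frac{|\Delta\nabla_xV_\theta|}{\ell_\theta}=\frac{\epsilon\chi P}{1+\chi^2P^2/2}\le1.
\end{equation}

\medskip\noindent\emph{Step 2: a loop that lowers the rate.}
Fix a smooth nonzero $H:[0,1]\to[0,1]$ supported in $(0,1)$.
Fix a smooth $X:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and is supported in $(-2,2)$, and put $\zeta(y)=yX(y)$.
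For $s\in[-1,1]$ let
\[
G_s(\xi)=\kappa\big(s\xi^2+(1-s^2)\xi^3\big),\qquad g(\phi)=G_s(H(\phi)),
\]
where $\kappa>0$ is so small that $|H'G_s''(H)\zeta|\le\frac14$ everywhere.
On $0\le\phi\le1$ consider
\begin{equation}\label{eq:loop}
\hat b'=-wg',\qquad \Big(\frac1w\Big)'=-\frac{gg'}{q+\hat bg},\qquad \hat b(0)=0,\quad w(0)=w_0,
\end{equation}
where $q=q_0-\phi$ and $2\le q_0\le\bar q:=P(0,1)+\eta$.

We claim that there are $w_0>0$ and $\delta\in(0,1]$ such that, for every such $q_0$, some $s$ gives
\begin{equation}\label{eq:drain}
|\hat b|<1\ \text{ on }[0,1],\qquad \hat b(1)=0,\qquad w(1)\le e^{-3\delta}w_0.
\end{equation}
While $|\hat bg|\le\frac12$, we have $|(1/w)'|\le2|gg'|$.
For small $w_0$ this gives $w\le2w_0$ and then $\hat b=O(w_0)$.
By continuation these bounds hold on all of $[0,1]$, uniformly in $s$ and $q_0$.
Integrating by parts, with $g(0)=g(1)=0$,
\[
\frac1{w(1)}-\frac1{w_0}=-\int_0^1\frac{gg'}{q}\,d\phi+O(w_0)=\int_0^1\frac{g^2}{2q^2}\,d\phi+O(w_0).
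\]
No $G_s$ is the zero polynomial, so the last integral is at least $\min_s\int g^2/(2\bar q^2)>0$.
Fix $w_0$ small, and then $\delta$ small.
The first and third parts of \eqref{eq:drain} now hold for every $s$.
Replacing $g$ by $-g$ replaces the solution $(\hat b,w)$ by $(-\hat b,w)$.
Since $G_{-1}=-G_1$, the intermediate value theorem gives an $s$ with $\hat b(1)=0$.
This proves the claim.

Now set
\[
a^*=2\delta+\int\chi^2P(\phi,0)\,d\phi,
\]
and fix $\tau\in(0,1]$ with $\int\chi^2\big(P(\phi,\tau)-P(\phi,0)\big)\,d\phi\le\delta$.

\medskip\noindent\emph{Step 3: cells.}
A cell has a center $\bar r\ge0$, a reference value $\bar a\in[0,1]$, and a strength $c>0$.
Its shape $s$ is the one that Step~2 provides for $q_0=P(0,\bar a)+\eta e^{-\bar r}$.
For a small constant $d<\delta/6$, put $y=(r-\bar r)/d$ and $b=c\theta_2$.
The cell is the region $|y|\le3$, $0\le\phi\le1$, where $\chi=0$.
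Inside it we change the dynamics to
\[
\dot\phi=1,\qquad \dot y=b\,H'(\phi)X(y),
\]
which is again linear in $\theta$.

Let $\Phi_t$ be the flow of $\dot y=X(y)$ and put $y_\xi=\Phi_{b(\xi-H(\phi))}(y)$.
For each fixed $\xi$, the quantity $y_\xi$ is constant along the motion.
Fix a smooth $Z(y,\phi)$, supported in $(-3,3)\times(0,1)$ and equal to $1$ near $[-2,2]\times\operatorname{supp}H$.
Inside the cell define $V_\theta=e^{\bar r}U$ and a new cost by
\begin{align}
U^0&=P(\phi,\bar a)\big[e^{dy}-Z\,(e^{dy}-1)\big],\notag\\
U&=U^0+\big[P(0,a)-P(0,\bar a)\big]e^{dy_0}-\int_0^{H(\phi)}G_s''(\xi)\,\zeta(y_\xi)\,d\xi,\label{eq:U}\\
\ell&=e^{\bar r}\big[-\partial_\phi U^0+H'G_s''(H)\zeta(y)\big]+e^r\nu^2/2.\label{eq:cost}
\end{align}
The cost does not depend on $\theta$.
Near the boundary of the cell, the dynamics, $V_\theta$, and $\ell$ coincide with those of Step~1, so the modification is smooth.

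Wherever $H'X\ne0$ we have $\partial_yU^0=0$.
Hence $-\dot U$ equals the bracket in \eqref{eq:cost}, and \eqref{eq:hjb} holds with the unchanged minimizer $\nu=0$.
Also
\[
-\partial_\phi U^0=e^{dy}+(e^{dy}-1)\,\partial_\phi\big(P(\phi,\bar a)Z\big)=1+O(d).
\]
Fix $d$ so small that the bracket in \eqref{eq:cost} is at least $\frac12$.
Then $U$ decreases along each path through the cell, which gives
\begin{equation}\label{eq:Ubound}
e^{-1}\le e^{-3d}P(1,a)\le U\le e^{3d}P(0,a).
\end{equation}

Suppose we insert any family of cells whose centers are at least $\delta$ apart.
They are disjoint and locally finite.
By \eqref{eq:Ubound}, $V_\theta$ is comparable to $e^r$, uniformly for bounded $a$.
Also $\ell\ge e^r/(2e)$, so every input of finite cost has $\liminf V_\theta=0$.
Integrating \eqref{eq:hjb} then shows that $V_\theta$ is the optimal value function.
Thus Assumption~\ref{as:problem} holds.

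To bound the margin in a cell, use the flow identity $X(y)\,\partial_yy_\xi=X(y_\xi)$. It gives
\[
H'X\,\partial_yU=H'\Big\{\big[P(0,a)-P(0,\bar a)\big]d\,e^{dy_0}X(y_0)-\int_0^HG_s''(\xi)\,(X\zeta')(y_\xi)\,d\xi\Big\}.
\]
For $|a|\le3a^*$ and \emph{all} $b$, its absolute value is at most a constant $M/2$.
Hence $|\Delta\nabla_xV_\theta|\le Mc\,\ell_\theta$ in the cell.
By \eqref{eq:basemargin} and \eqref{eq:Ubound}, the problem has margin $1/C$ on the strip $|a|\le3a^*$, provided that every cell satisfies
\begin{equation}\label{eq:strength}
c\le C(e^{\bar r-1})/M.
\end{equation}

\medskip\noindent\emph{Step 4: crossing a cell.}
Write $\hat a=\epsilon\hat\theta_1$ and $\hat b=c\hat\theta_2$.
Let the true $\theta_2$ be zero.
Suppose the closed loop enters the cell with
\[
y=0,\qquad \hat a=\bar a,\qquad \hat\theta_2=0,\qquad c^2ke^{\bar r}=w_0.
\]
Then $y$ and $\hat a$ stay constant in the cell.
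For $a=\bar a$ and $|y|+|b|<1$ we have $\zeta(y_\xi)=y-b(H-\xi)$, so \eqref{eq:U} becomes
\[
U=U^0-y\,G_s'(H)+b\,G_s(H).
\]
At $y=0$, therefore, $H'\partial_yU=-g'$, $\partial_bU=g$, and $V+\eta=e^{\bar r}(q+\hat bg)$.
The law \eqref{eq:law} reads
\[
\dot{\hat\theta}_2=-kce^{\bar r}g',\qquad \frac{\dot k}{k}=-\frac{g\,\hat b'}{q+\hat bg}.
\]
This is exactly \eqref{eq:loop} with $w=c^2ke^{\bar r}$.
By \eqref{eq:drain}, the solution leaves the cell with $r$ and $\hat\theta$ unchanged and with $k$ multiplied by at most $e^{-3\delta}$.

\medskip\noindent\emph{Step 5: placing the cells.}
Take $\epsilon=a^*/R$, $\theta=(R,0)$, $\hat\theta(0)=0$, and $r(0)=\phi(0)=0$.
Then $E_0=k_0(P(0,0)+\eta)+R^2/2$.
For large $R_0$ we have $\epsilon\le1$, and $K$ lies in $|\theta_1|\le3R$, which is the strip $|a|\le3a^*$.
The two values in (i) are $P(0,0)$ and $P(0,a^*)$.

Turn $N$ is the time interval $[3N,3N+3]$. Put
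\[
r_N=r(3N),\qquad z_N=k(3N)e^{r_N},\qquad C_N=C(e^{r_N-1})/M.
\]
We proceed inductively, as long as $\hat a\le\tau$.
If $z_N\ge w_0/C_N^2$, insert a cell with
\[
\bar r=r_N,\qquad \bar a=\hat a(3N),\qquad c=\sqrt{w_0/z_N}.
\]
It satisfies \eqref{eq:strength} and the entry conditions of Step~4.
Otherwise insert nothing.
In either case $\hat\theta_2=0$ for $1\le\phi\le3$, and there
\[
\dot r=\chi\big(a^*-\chi P(\phi,\hat a)\big),\qquad \dot{\hat a}=\epsilon^2k\chi e^rP(\phi,\hat a)\ge0,\qquad \dot k\le0.
\]
The last inequality uses $\partial_aP\ge0$.

By the choice of $a^*$ and $\tau$, each completed turn has $\delta\le r_{N+1}-r_N\le2\delta$.
So the centers are $\delta$ apart, and a new cell never meets the earlier trajectory.
The two cases together give
\[
z_{N+1}\le e^{-\delta}z_N+e^{2\delta}w_0C_N^{-2}.
\]
The intervals $[r_j-1-\delta,\,r_j-1]$ do not overlap, and $C\ge1$ is nondecreasing. Hence
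\[
\sum_{j<N}C_j^{-2}\le\frac{M^2}{\delta}\int_{-2}^{r_N}\frac{dr}{C(e^r)^2}\le\frac{M^2}{\delta}\big(2+\Lambda(e^{r_N})\big).
\]
During turn $j$ we have $r\le r_j+a^*$, so $\hat a$ increases by at most $\epsilon^2z_je^{a^*}\max_\phi P(\phi,1)$.
Summing the recursion for $z_j$ gives a constant $L$ such that, during turn $N$ and while $\hat a\le\tau$,
\begin{equation}\label{eq:ahat}
\hat a\le L\big(1+\Lambda(e^{r_N})\big)/R^2.
\end{equation}

Set $\lambda=\tau/(3L)$ and require $R_0^2\ge1/\lambda$.
If $\Lambda(e^{r_N})\le\lambda R^2$, then \eqref{eq:ahat} keeps $\hat a\le2\tau/3$.
Turn $N$ is then completed and the induction continues.

In case (ii), since $r_N\ge N\delta$, there is a first $N$ with $\Lambda(e^{r_N})>\lambda R^2$.
Insert no cells from that turn on.
Its first time unit costs $e^{r_N}$, so $\Lambda(J)>\lambda R^2$.
In case (iii) the induction never stops.
Since $\dot r$ is bounded, $r(t)\to\infty$.
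Then $J=\infty$, and $k\le E_0/V\to0$.
\end{proof}

\begin{corollary}\label{cor:sharp}
Let $\psi=\frac12|\theta|^2$ on $\mathbb R^p$, and fix $k_0,\eta>0$ and a profile $C$.
The direct law gives $x(t)\to0$ for every problem, true parameter, and initial condition with margin $1/C$ on $K$ if and only if $\Lambda(\infty)=\infty$.
For $C(v)=\log^\beta(e+v)$ with $\beta\ge0$, this means $\beta\le\frac12$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:upper} if $\Lambda(\infty)=\infty$. Otherwise apply Theorem~\ref{thm:lower}(iii) with $R$ large.
\end{proof}

The two theorems also match quantitatively.
Take the Euclidean potential and a constant $C$, and fix $k_0$, $\eta$, and the initial values in Theorem~\ref{thm:lower}(i).
Then $\Lambda(v)=C^{-2}\log v$ and $E_0=R^2/2+O(1)$.
The worst-case cost therefore satisfies
\[
\lambda\,C^2R^2\le\log J\le\big(\tfrac12+o(1)\big)C^2R^2\qquad(R\to\infty).
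\]
The optimal cost stays fixed, so the logarithm of the regret has the same order.

\subsection{Composite Learning}

The margin does not protect the composite law, even when it is constant.
Call a problem \emph{linear-quadratic} if $\dot x=A(\theta)x+Bu$ with $A$ affine, every pair $(A(\theta),B)$ is stabilizable, $\Pi=\mathbb R^m$, and $\ell$ is a positive definite quadratic form.
We allow the prediction rate in \eqref{eq:theta} to be a positive, locally Lipschitz function $\alpha(|x|)$.
Its \emph{speed} is
\[
\sigma(s)=s^2\alpha(s).
\]
The constant rate of \citet{lopez2022} has quadratic speed, while the usual normalization $\alpha_0/(1+|x|^2)$ has bounded speed.

\begin{theorem}\label{thm:comp}
Fix $\eta>0$ and a prediction rate with nondecreasing speed.
The composite law gives $x(t)\to0$ for every linear-quadratic problem, potential, true parameter, and initial condition $(x(0),\hat\theta(0),k_0)$ if and only if
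\begin{equation}\label{eq:speed}
\int_1^\infty\frac{ds}{s\,\sigma(s)}=\infty.
\end{equation}
\end{theorem}
\begin{proof}
Suppose \eqref{eq:speed} holds.
For $\hat\theta\in K$, both $V$ and $\ell_{\hat\theta}$ are comparable to $|x|^2$.
Also $|\nabla_xV|+\|\Delta\|\le L|x|$ and $|\nabla_\theta V|\le L|x|^2$.
Here $L$ denotes constants that depend only on the problem, $\psi$, and $K$.
By \eqref{eq:Vdot}, Young's inequality, and Proposition~\ref{prop:energy}, with $\sigma=\sigma(|x|)$,
\begin{equation}\label{eq:lq}
\dot V\le-\ell_{\hat\theta}+L(1+\sigma)|x||\varepsilon|+Lk|x|^4
\le-\tfrac12\ell_{\hat\theta}+L\Big(\frac1\alpha+(1+\sigma)V\Big)|\dot E|.
\end{equation}
The function $1/\alpha$ is bounded for $|x|\le1$ and is at most $|x|^2/\sigma(1)$ otherwise.
Choose $L_0$ so that $s:=L_0\sqrt{1+V}\ge\max\{1,|x|\}$.
Then \eqref{eq:lq} gives $\dot s\le L's\,\sigma(s)|\dot E|$, where $L'$ also depends on the function $\alpha$.
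Since $\int|\dot E|\,dt\le E_0$, condition \eqref{eq:speed} bounds $s$.
Together with $k\le E_0/\eta$ and $\hat\theta\in K$, this makes the solution bounded and global.
Integrating \eqref{eq:lq} gives $J<\infty$, and Barbalat's lemma gives $x\to0$.

If \eqref{eq:speed} fails, then $\sigma(s)\to\infty$ and the tails of the integral tend to zero.
Apply Proposition~\ref{prop:osc} below with $\bar s=\infty$, $|x(0)|$ large, and $k_0$ so small that $E_0\le65$.
\end{proof}

The speed may thus grow like $\log|x|$, but not like any higher power of $\log|x|$.
A constant prediction rate fails the test, however small it is.

\section{Example: Planar Oscillator}

\paragraph{Overview.}
Consider a fully actuated oscillator with an unknown symmetric damping matrix $S$:
\begin{equation}\label{eq:osc}
\dot x=(20\,\Omega+S)x+u,\qquad \Omega=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad \ell=|x|^2+|u|^2.
\end{equation}
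A fast predictor keeps the model accurate along $x$ and carries the remaining error around in the direction orthogonal to $x$.
The model then credits the system with damping that it does not have, and its optimal policy applies too little control.
As in the example of \citet{markus1960}, each frozen model is stable while the motion grows.

\paragraph{Parameters.}
The vector $\theta\in\mathbb R^3$ lists the coordinates of $S$ in a Frobenius-orthonormal basis, and $\psi$ is Euclidean.
The true matrix is $S=I$ and the initial estimate is $\hat S(0)=-7I$.
Hence $\tilde S(0)=-8I$ and $E_0=64+k_0(V(0)+\eta)$.

\paragraph{Methods.}
We bound the error $\tilde S=\hat S-S$ in the frame that rotates with the state.

\begin{proposition}\label{prop:osc}
Let $\sigma$ be nondecreasing and $0<|x(0)|<\bar s\le\infty$. Suppose
\[
\sigma(|x(0)|)\ge22E_0,\qquad \int_{|x(0)|}^{\bar s}\frac{ds}{s\,\sigma(s)}\le\frac1{2000E_0}.
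\]
Then $\frac12\le\frac d{dt}\log|x|\le1$ until $|x|=\bar s$, and for all $t\ge0$ if $\bar s=\infty$.
\end{proposition}
\begin{proof}
Write $V=x^\top Px$, so that $u=-Px$.
Subscripts denote entries in the frame $e_1=x/|x|$, $e_2=\Omega e_1$.
Then $\frac d{dt}\log|x|=1-P_{11}$, and the frame turns at the rate $\omega=20-P_{12}$.
The law \eqref{eq:theta} is $\dot{\hat S}=\sym(2kPxx^\top-\alpha\tilde Sxx^\top)$.
In the rotating frame it becomes
\begin{equation}\label{eq:frame}
\begin{aligned}
\tfrac d{dt}\tilde S_{11}&=-\sigma\tilde S_{11}+2\omega\tilde S_{12}+2k|x|^2P_{11},\\
\tfrac d{dt}\tilde S_{12}&=-\tfrac12\sigma\tilde S_{12}+\omega(\tilde S_{22}-\tilde S_{11})+k|x|^2P_{12},\\
\tfrac d{dt}\tilde S_{22}&=-2\omega\tilde S_{12}.
\end{aligned}
\end{equation}
The solution starts in the interior of the box
\[
-9\le\tilde S_{11}\le1,\qquad |\tilde S_{12}|\le1,\qquad -9\le\tilde S_{22}\le-7.
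\]

We first bound $P$ in this box.
Write $\hat S=hI+D$ with $D$ traceless, so that $h\le-2$ and $\|D\|\le\sqrt{26}$.
The matrix $W=I+\Omega^\top D/20$ is symmetric with eigenvalues in $[\frac23,\frac43]$.
The model matrix is $\hat A=hI+20\,\Omega W$, so $\hat A^\top W+W\hat A=2hW$.
The zero input therefore costs the model at most $\frac32\cdot\frac14\cdot\frac43|x|^2$, which gives $P\preceq I/2$.
If $Pv=\xi v$ with $|v|=1$, the Riccati equation and $\hat S\succeq-9I$ give $1=\xi^2-2\xi\,v^\top\hat Sv\le20\xi$.
Hence $P\succeq I/20$.
In the box we thus have
\[
\tfrac12\le\tfrac d{dt}\log|x|\le1,\qquad |P_{12}|\le\tfrac14,\qquad|\omega|\le21,\qquad k|x|^2\le20E_0.
\]
In particular $\sigma$ is nondecreasing in time, and the solution cannot escape in finite time while in the box.

Since $E_0\ge64$, the forcing terms in the first two lines of \eqref{eq:frame} are at most $42+20E_0\le21E_0$ and $210+5E_0\le9E_0$ in absolute value.
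With $\sigma\ge22E_0$, this yields
\[
-8-\tfrac{21}{22}\le\tilde S_{11}\le\tfrac{21}{22},\qquad |\tilde S_{12}|\le\tfrac{18}{22}.
\]
By variation of constants and the monotonicity of $\sigma$, as long as $|x|\le\bar s$,
\[
\int_0^t|\tilde S_{12}|\,dt'\le9E_0\int_0^t\frac{2\,dt'}{\sigma(|x(t')|)}\le36E_0\int_{|x(0)|}^{\bar s}\frac{ds}{s\,\sigma(s)}\le0.018.
\]
Therefore $|\tilde S_{22}+8|\le42\cdot0.018<1$.
The solution cannot reach the boundary of the box before $|x|=\bar s$.
\end{proof}

\paragraph{Results.}
Take $\alpha=200000$, $\eta=100$, and $k_0=0.02$.
These are the mountain car gains of \citet{lopez2022} with $\rho(0)=0$.
For $|x(0)|\ge1$ we have $E_0\le67|x(0)|^2$, and both hypotheses of Proposition~\ref{prop:osc} hold with $\bar s=\infty$.
So $|x(t)|\ge e^{t/2}|x(0)|$ from every such initial state, although the direct law converges from all of them.
Since $k\to0$, their choice $\upsilon=0.9e^\rho+0.1$ sends $\rho$ to $-\infty$ in finite time.

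Normalization restores convergence but can be expensive.
Take $\alpha=\alpha_0/(1+|x|^2)$, $|x(0)|=1$, and $\alpha_0\ge44E_0$.
Proposition~\ref{prop:osc} applies with $\bar s=\exp(\alpha_0/(4000E_0))$, and gives $J\ge(\bar s^2-1)/2$.
In the other direction, \eqref{eq:lq} and Gronwall's inequality give $J\le2(1+V(0))e^{L\alpha_0E_0}$.
Thus $\log J$ is of exact order $\alpha_0$ as $\alpha_0\to\infty$, while the optimal cost is $1+\sqrt2$.

\section{Discussion}

Adjusting the learning rate keeps the energy $E$ decreasing, but it can exhaust the rate before the policy has been corrected.
In the worst case, the direct law avoids this exactly when the stored policies pass the test $\Lambda(\infty)=\infty$.
Reward shaping therefore has a precise role.
The margin need not cover the parameter error, and it may even vanish at infinity, but only logarithmically.
By Remark~\ref{rem:rho}, no choice of the function $\upsilon$ removes this limit.
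The limit belongs to the law itself: the problems of Theorem~\ref{thm:lower}, with parameters restricted to $K$, satisfy the hypotheses of the least-squares scheme of \citet{karafyllis2018}.

Several questions remain open.
We have not determined the best constant $\lambda$, or the threshold for a single parameter.
We do not know whether the divergence in Theorem~\ref{thm:lower} can occur on an open set of initial conditions or with polynomial data.
The per-parameter gains of \citet{lopez2023} are not covered by our lower bounds.

\section*{Appendix}

\begin{lemma}[Barbalat]
A uniformly continuous, integrable function on $[0,\infty)$ tends to zero.
\end{lemma}

\begin{lemma}\label{lem:ric}
For each $a$, equation \eqref{eq:ric} has a unique positive $3$-periodic solution. It is smooth in $(\phi,a)$ and nondecreasing in $a$.
\end{lemma}
\begin{proof}
In reversed time, $\xi=\log P$ satisfies $\xi'=a\chi-\frac12\chi^2e^{\xi}+e^{-\xi}$.
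The right side is positive for very negative $\xi$, and is at most $L=|a|\max\chi+1$ for $\xi\ge0$.
So the period map $T$ is defined on all of $\mathbb R$, and $T(\xi)>\xi$ for very negative $\xi$.

Now let the initial value $\xi$ be large.
If the solution ever falls below $\xi-3L$, it cannot return to $\xi$ within the period.
If it does not, then $T(\xi)-\xi\le3L-\frac12e^{\xi-3L}\int\chi^2<0$.
In both cases $T(\xi)<\xi$, so $T$ has a fixed point.
The variational equations give $0<\partial_\xi T<1$ and $\partial_aT\ge0$.
The fixed point is therefore unique, and it is smooth and nondecreasing in $a$ by the implicit function theorem.
Comparison of solutions extends the monotonicity to every $\phi$.
\end{proof}

\paragraph{Smoothness at the origin.}
Let $h(s)=\log s-e^{2/s}$, so that $r=h(|x|)$ in Step~1 of the proof of Theorem~\ref{thm:lower}.
Since $h'(s)=1/s+2e^{2/s}/s^2$, the map $h$ is a diffeomorphism from $(0,\infty)$ to $\mathbb R$.
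The field $\partial_\phi$ is linear in $x$, and $\partial_r=x/(|x|\,h'(|x|))$.
Near the origin there are no cells.
Every term of $f,\Delta,\ell,V_\theta,\pi_\theta$ other than $\partial_\phi$ is then a smooth function of $(\phi,u,\theta)$ times one of
\[
\frac1{h'(s)},\qquad\frac{e^{1/s}}{h'(s)},\qquad e^{h(s)},\qquad e^{h(s)+2/s},\qquad e^{-1/s},\qquad\text{with } s=|x|.
\]
Each of these five functions, and each of its derivatives, vanishes faster than any power of $s$ as $s\to0$.
The $x$-derivatives of $s$ and $\phi$ grow at most polynomially in $1/s$.
All these terms therefore extend smoothly by zero.

\end{document}
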